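\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bSig}{\boldsymbol{\Sigma}}
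\newcommand{\E}{\mathbb{E}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}{\noindent\textbf{Proof: }}\newcommand{\epf}{\hfill$\blacksquare$}

\begin{document}

\title{Convex Recovery of Network Mixing Matrices from Nearly the Fewest Windows of Known Random Input Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed network driven by uncorrelated, piecewise-stationary inputs of known variances can be identified from a tensor of correlation matrices when all its nodes are measured. If only $P$ of the $N$ nodes are measured, the tensor is overcomplete, and the lifted least-squares estimator of its factor needs $N$ time windows. This paper shows that positive semidefinite constraints bring this number close to the information-theoretic limit, for every mixing matrix with nonzero columns. The governing quantity is the arboricity $\gamma$ of the columns, which for generic edge weights is the least congestion with which all nodes can be routed to the measured ones. With fewer than $\gamma$ windows, almost every choice of variances leaves the mixing matrix unidentifiable. With i.i.d.\ variances that are bounded above and away from zero, $O((\gamma+\log N)\log N)$ windows let the convex estimator recover all columns up to sign, with any fixed confidence and stably under noise. This order is optimal for the estimator in the worst case when $\log N\leq\gamma\leq N^{0.99}$. With tuned variances $2\gamma+1$ windows suffice, and no fixed design of $2\gamma$ windows does. In particular, a partially symmetric $n\times n\times n$ tensor with a known random third factor can be decomposed by convex programming up to order $n^2/\log n$ terms, whenever its unknown factor is in general position.
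\end{abstract}

\section{Introduction}

Measurements taken on a network seldom cover all of it. Electrodes reach a few regions of the brain, and a financial study follows a handful of stocks. The unmeasured nodes still influence the measured ones, so their contributions must be separated before links can be inferred. It is natural to ask how far a longer record can make up for missing sensors, and at what computational cost.

The starting point here is the work of Shen, Baingana, and Giannakis~\cite{shen} on structural equation models (SEMs) whose inputs are unobserved, but have known variances in each of $M$ time windows. They stack the per-window correlation matrices into a tensor, and read the topology off its parallel factor (PARAFAC) decomposition. All $N$ nodes are measured in~\cite{shen}, and two windows can then suffice. If only $P<N$ nodes are measured, their argument through Kruskal's theorem~\cite{kruskal} requires $M\geq 2(N-P)+2$. For tracking, they also introduce a \emph{lifted} least-squares (LS) estimator, which treats the outer product of each column of the mixing matrix as a free unknown. That estimator is convex and does not need all nodes to be measured, but its solution is unique only if $M\geq N$.

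This paper determines how far the latter requirement drops once the lifted unknowns are constrained to be positive semidefinite (PSD). Let $\gamma$ be the least number of linearly independent sets into which the columns of the mixing matrix can be split. It equals $\lceil N/P\rceil$ for columns in general position, and grows when the network has bottlenecks. For almost all variances, no method can work with $M<\gamma$ (Proposition~\ref{prop:lower}). The main result, Theorem~\ref{thm:main}, shows that the constrained estimator works with $M=O((\gamma+\log N)\log N)$ when the variances are i.i.d.\ on a bounded interval away from zero. Nothing is assumed about the columns except that they are nonzero; they may be highly coherent, or even parallel. Theorem~\ref{thm:log} exhibits networks on which this estimator needs order $\gamma\log(N/\gamma)$ such windows, while Theorem~\ref{thm:tuned} gives the exact worst-case number, $2\gamma+1$, for tuned variances.

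Several lines of earlier work are related. The closest is~\cite{sorensen15}, which gives uniqueness conditions and an algebraic algorithm for PARAFAC with one known factor, for a number of terms linear in the tensor dimensions. Without a known factor, generic uniqueness is well studied; see~\cite{domanov} and references therein. Polynomial-time guarantees for $n\times n\times n$ tensors reach nearly $2n$ generic terms~\cite{kothari} and $n^{3/2}/\mathrm{polylog}(n)$ random terms~\cite{ma}; see also~\cite{beyond} for work past the latter threshold, again with random components. With one known random factor, Theorem~\ref{thm:main} reaches order $n^2/\log n$ terms, and needs no randomness in the unknown factor. Recent results on directed topologies with known input covariances~\cite{shafipour}, and on the sample complexity of separating sources by their variances~\cite{bi}, concern square mixing matrices.

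Convex demixing of low-rank matrices is analyzed in, e.g.,~\cite{ling}, where each unknown matrix passes through its own random linear operator. Here each is merely multiplied by one random scalar per window. That a PSD constraint can replace regularization is familiar from phase retrieval~\cite{demanet}. When all columns are coordinate vectors, the problem reduces to recovery of nonnegative $\gamma$-sparse vectors, for which the counts $\gamma\log(N/\gamma)$ and $2\gamma+1$ are classical~\cite{donoho}. The contribution of this paper is to show that arboricity takes the place of sparsity for arbitrary columns. The proof combines the change of basis of Barthe and Forster~\cite{barthe,forster} with the golfing scheme of Gross~\cite{gross}, using unequal batches as in~\cite{candes}. Its new ingredient is the contraction estimate of Lemma~\ref{lem:batch}.

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:convex} describes the estimator. Section~\ref{sec:id} gives the limit that applies to all methods, and Section~\ref{sec:rec} contains the three theorems. Examples and conclusions follow, with supporting proofs in the Appendix.

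\textit{Notation.} Matrices and vectors are set in bold. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the Kronecker product $\otimes$; the $p$-th coordinate vector is $\be_p$. For tuples $\bW=(\bW_1,\ldots,\bW_N)$ of symmetric matrices, $\langle\bW,\bH\rangle:=\sum_i\tr(\bW_i\bH_i)$ and $\|\bW\|_F^2:=\langle\bW,\bW\rangle$. Logarithms are natural, $N\geq2$, and $\Lambda:=\log(2N)$.

\section{Preliminaries and Problem Statement}\label{sec:pre}

Consider the noise-free SEM of~\cite{shen},
\begin{equation}
\by_t=\bA\by_t+\bB\bx_t ,
\end{equation}
where $\bA\in\mathbb{R}^{N\times N}$ has zero diagonal, and $a_{ij}\neq0$ indicates an edge from $j$ to $i$. Only $\bC\by_t$ is measured, where $\bC$ consists of $P$ rows of the identity matrix. The following is assumed throughout.

\noindent\textbf{(as0)} In window $m=1,\ldots,M$, the entries of $\bx_t$ are zero mean and uncorrelated, and entry $i$ has known variance $\rho_{mi}$;

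\noindent\textbf{(as1)} $\bI-\bA$ is invertible, and $\bB$ is diagonal and invertible; and

\noindent\textbf{(as2)} The \emph{mixing matrix} $\cA:=\bC(\bI-\bA)^{-1}\bB=[\al_1,\ldots,\al_N]\in\mathbb{R}^{P\times N}$ has no zero column.

\noindent The last assumption says that every input has some effect on the sensors. With $\bR^x:=[\rho_{mi}]=[\br_1,\ldots,\br_N]\in\mathbb{R}^{M\times N}$, the correlation matrices of the measurements are
\begin{equation}\label{eq:R}
\bR_m=\sum_{i=1}^N\rho_{mi}\,\al_i\al_i^\top,\qquad m=1,\ldots,M .
\end{equation}
These are the slices of a PARAFAC model with factors $\cA$, $\cA$, and $\bR^x$. They carry no information about the signs of the $\al_i$.

\noindent\textbf{Problem statement:} Given $\bR^x$ and $\{\bR_m\}_{m=1}^M$, find every $\al_i$ up to sign, with $M$ as small as possible.

\section{A Convex Approach}\label{sec:convex}

Equation~\eqref{eq:R} is linear in $\bX_i^\star:=\al_i\al_i^\top$. Given estimates $\widehat{\bR}_m$, consider
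\begin{equation}
\min_{\bX_1,\ldots,\bX_N}\ \sum_{m=1}^M\Big\|\widehat{\bR}_m-\sum_{i=1}^N\rho_{mi}\bX_i\Big\|_F^2
\qquad\text{s.t.}\quad \bX_i\succeq\mathbf{0},\quad i=1,\ldots,N. \tag{P}
\end{equation}
Without the constraints, (P) is the lifted LS criterion of~\cite[Sec.~V-B]{shen} with unit forgetting factor. With them, it is a semidefinite program with no tuning parameter; see Algorithm~\ref{alg}. Call (P) \emph{exact} if $\bX^\star$ is its only minimizer when $\widehat{\bR}_m=\bR_m$ for all $m$.

\begin{algorithm}[h]
\caption{Convex recovery of the mixing matrix}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bR^x$ and the measurements $\{\bC\by_t\}$
\State \textbf{S1.} Form the sample correlation matrix $\widehat{\bR}_m$ of each window.
\State \textbf{S2.} Solve (P) to obtain $\widehat{\bX}_1,\ldots,\widehat{\bX}_N$.
\State \textbf{S3.} Return $\widehat{\al}_i:=\lambda_i^{1/2}\bv_i$, where $(\lambda_i,\bv_i)$ is the leading eigenpair of $\widehat{\bX}_i$.
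\end{algorithmic}
\end{algorithm}

\begin{remark}[From columns to edges]\label{rem:edges}
For $P=N$, the columns $\pm\al_i$ determine $\bA$~\cite{shen}. For $P<N$, prior information is needed, and one can argue as in~\cite{hendrickx}. Column $j$ of the identity $\cA(\bI-\bB^{-1}\bA\bB)=\bC\bB$ reads
\[
\al_j=\sum_{i\neq j}\frac{a_{ij}b_{jj}}{b_{ii}}\,\al_i+b_{jj}\bC\be_j .
\]
Suppose the out-neighbors of $j$ lie in a known set $\mathcal{D}_j\not\ni j$. Suppose also that $\{\al_i\}_{i\in\mathcal{D}_j}$, together with $\bC\be_j$ if $j$ is measured, are linearly independent. The coefficients above are then determined up to sign, which reveals all edges leaving $j$.
\end{remark}

\section{Identifiability Limits}\label{sec:id}

\noindent\textbf{Definition 1.} The \emph{arboricity} $\gamma$ of $\cA$ is the least number of linearly independent sets into which its columns can be partitioned.

Write $\rank(\mathcal{S})$ for the rank of the columns indexed by $\mathcal{S}$. By Edmonds' theorem~\cite{edmonds}, a family of vectors splits into $k$ independent sets if and only if $|\mathcal{S}|\leq k\rank(\mathcal{S})$ for every subfamily $\mathcal{S}$. Clearly $\lceil N/P\rceil\leq\gamma\leq N$, with equality on the left when every $P$ columns are independent. Standard facts give $\gamma$ a graphical meaning.

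\begin{proposition}\label{prop:cong}
Fix a directed graph in which every node has a path to a measured node, with paths of length zero allowed. A \emph{routing} selects one such path per node, and its \emph{congestion} is the largest number of selected paths that contain a common node. For almost all edge weights, $\gamma$ equals the least congestion of a routing.
\end{proposition}

\pf For almost all weights, $\rank(\mathcal{S})$ is the largest number of node-disjoint paths from $\mathcal{S}$ to the measured nodes~\cite{woude,hendrickx}. A partition into $\gamma$ independent sets thus yields a routing of congestion at most $\gamma$. Conversely, if a routing has congestion $k$, at least $|\mathcal{S}|/k$ nodes are needed to meet all paths from $\mathcal{S}$ to the measured nodes. Menger's theorem gives $\rank(\mathcal{S})\geq|\mathcal{S}|/k$, and Edmonds' theorem gives $\gamma\leq k$. \epf

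The next proposition is the benchmark for (P). Call $\bR^x$ \emph{geometric} if $\rho_{mi}=\theta_i^{m-1}$ for some $\theta_1,\ldots,\theta_N>0$.

\begin{proposition}\label{prop:lower}
Fix a network, and let $M<\gamma$. For almost every $\bR^x$, and for almost every geometric $\bR^x$, there is another network with the same $\{\bR_m\}$ whose mixing matrix differs from $\cA$ by more than column signs.
\end{proposition}

\pf See Appendix~\ref{app:lower}.

\section{Recovery Guarantees}\label{sec:rec}

The feasible set of (P) is preserved by any change of basis in $\mathbb{R}^P$. The analysis can therefore use a basis in which the columns are evenly spread, even though the algorithm does not know that basis. The following is a relaxed form of the theorem of Barthe and Forster~\cite{barthe,forster}.

\begin{lemma}\label{lem:forster}
There is an invertible matrix $\bG$ such that the unit vectors $\bu_i:=\bG\al_i/\|\bG\al_i\|$ satisfy
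\begin{equation}\label{eq:spread}
\sum_{i=1}^N\bu_i\bu_i^\top\preceq2\gamma\bI .
\end{equation}
\end{lemma}

\pf See Appendix~\ref{app:forster}.

Let $\chi$ be the infimum of $\|\bG\|^2\|\bG^{-1}\|^2$ over all such $\bG$. This number will affect the sensitivity to noise, but not the number of windows.

\subsection{Recovery with random variances}

\noindent\textbf{(as3)} The $\rho_{mi}$ are i.i.d., with values in $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$ and variance $\sigma^2>0$.

\noindent From here on, $C$ and $c$ denote positive constants that depend only on $\rho_{\min}$, $\rho_{\max}$, and $\sigma$, and may change from line to line.

\begin{theorem}\label{thm:main}
Fix any $\cA$ with nonzero columns and arboricity $\gamma$, and let $0<\epsilon<1$. If (as3) holds and
\begin{equation}
M\geq C\,(\gamma+\log N)\,\log N\,\log(2/\epsilon),
\end{equation}
then with probability at least $1-\epsilon$, every tuple $\bX$ of PSD matrices satisfies
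\begin{equation}\label{eq:stable}
\|\bX-\bX^\star\|_F\leq C\chi\sqrt{P}\,\Big(\sum_{m=1}^M\Big\|\bR_m-\sum_{i=1}^N\rho_{mi}\bX_i\Big\|_F^2\Big)^{1/2}.
\end{equation}
On this event (P) is exact, and for arbitrary $\{\widehat{\bR}_m\}$ each of its minimizers obeys
$\|\widehat{\bX}-\bX^\star\|_F\leq2C\chi\sqrt{P}\,(\sum_m\|\widehat{\bR}_m-\bR_m\|_F^2)^{1/2}$.
\end{theorem}

\pf The last sentence follows from~\eqref{eq:stable} and the triangle inequality, since the cost of $\widehat{\bX}$ is at most that of $\bX^\star$. Moreover, \eqref{eq:stable} remains true when windows are added. It thus suffices to prove it with probability $1/2$ from $C(\gamma+\Lambda)\Lambda$ windows, and to apply this to $\lceil\log_2(1/\epsilon)\rceil$ disjoint groups of windows.

\emph{Step 1: Change of basis.} Take $\bG$ as in Lemma~\ref{lem:forster}, with $\|\bG\|^2\|\bG^{-1}\|^2\leq2\chi$. For a tuple $\bH$ of symmetric matrices, define
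\[
\bH_i^\perp:=(\bI-\bu_i\bu_i^\top)\bH_i(\bI-\bu_i\bu_i^\top),\qquad \Pi\bH:=\bH-\bH^\perp .
\]
Then $\Pi$ is the orthogonal projection onto the space $\mathcal{T}$ of tuples $(\bu_i\bw_i^\top+\bw_i\bu_i^\top)_i$, whose dimension is $NP$. If $\bX$ is PSD, the error $\bH_i:=\bG(\bX_i-\bX_i^\star)\bG^\top$ has $\bH_i^\perp\succeq\mathbf{0}$. Hence~\eqref{eq:stable} follows once
\begin{equation}\label{eq:goal}
\|\bH\|_F\leq C\sqrt{P}\,\nu,\qquad \nu^2:=\sum_m\Big\|\sum_i\rho_{mi}\bH_i\Big\|_F^2,
\end{equation}
is shown for all $\bH$ with PSD $\bH^\perp$.

\emph{Step 2: Centering.} Set the first window aside, and let $\ell_i:=\rho_{1i}/\rho_{\min}\in[1,\kappa]$, where $\kappa:=\rho_{\max}/\rho_{\min}$. Pair the next $2n$ windows, with $n$ fixed below, and put
\[
g_{li}:=\frac{\rho_{2l,i}-\rho_{2l+1,i}}{\sqrt2\,\sigma},\qquad \bS_l(\bH):=\sum_ig_{li}\bH_i,\qquad l=1,\ldots,n .
\]
The $g_{li}$ are i.i.d., symmetric, of unit variance, and bounded in modulus by a constant $K\geq1$. By construction,
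\begin{equation}\label{eq:nu}
\sum_l\|\bS_l(\bH)\|_F^2\leq\nu^2/\sigma^2 .
\end{equation}
Two lemmas about these maps are needed. The second uses the norm $\|\bW\|_\circ:=\|\sum_i\bW_i^2\|^{1/2}$, which is the spectral norm of the $\bW_i$ stacked vertically. Note that $\|\bW\|_F^2\leq P\|\bW\|_\circ^2$.

\begin{lemma}\label{lem:cond}
If $n\geq C\gamma\Lambda$, then with probability at least $7/8$, all $\bW\in\mathcal{T}$ satisfy $n^{-1}\sum_l\|\bS_l(\bW)\|_F^2\geq\frac12\|\bW\|_F^2$.
\end{lemma}

\pf See Appendix~\ref{app:cond}.

\begin{lemma}\label{lem:batch}
Fix $\bW\in\mathcal{T}$ and a batch $\mathcal{B}$ of $b\geq\Lambda$ indices $l$. The tuple $\bY_i:=b^{-1}\sum_{l\in\mathcal{B}}g_{li}\bS_l(\bW)$ satisfies
\begin{equation}\label{eq:batch}
\E\max_i\|\bY_i^\perp\|^2\leq\frac{C\Lambda}{b}\|\bW\|_\circ^2,\qquad
\E\|\bW-\Pi\bY\|_\circ^2\leq\frac{C(\gamma+\Lambda)}{b}\|\bW\|_\circ^2 .
\end{equation}
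\end{lemma}

\pf See Appendix~\ref{app:batch}.

\emph{Step 3: A dual certificate.} Let $C_1$ be a large constant and $J:=\lceil C_1\Lambda\rceil$. Take disjoint batches $\mathcal{B}_k$ of sizes
\[
b_k:=\lceil C_1(\gamma+\Lambda+2^{-k}\gamma\Lambda)\rceil,\qquad k=0,\ldots,J-1 .
\]
Their total size $n$ lies between $C_1\gamma\Lambda$ and $C(\gamma+\Lambda)\Lambda$. Start from $\bW^0:=(\ell_i\bu_i\bu_i^\top)_i$, for which~\eqref{eq:spread} gives $\|\bW^0\|_\circ^2\leq2\kappa^2\gamma$. Let $\bY^k$ be the tuple of Lemma~\ref{lem:batch} for $\bW^k$ and $\mathcal{B}_k$, and set $\bW^{k+1}:=\bW^k-\Pi\bY^k$. With $\bY:=\sum_k\bY^k$, telescoping yields
\begin{equation}\label{eq:tele}
\bW^0=\bW^J+\bY-\bY^\perp .
\end{equation}
Each $\bW^k$ is independent of the variables in $\mathcal{B}_k$. For large $C_1$, the second bound in~\eqref{eq:batch} therefore gives $\E\|\bW^k\|_\circ^2\leq2\kappa^2\gamma\,16^{-k}$. Using also the first bound in~\eqref{eq:batch}, and $\E\|\bS_l(\bW)\|_F^2=\|\bW\|_F^2$ for fixed $\bW$, one obtains
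\begin{align*}
\E\max_i\|\bY_i^\perp\|&\leq\sum_k\big(2C\kappa^2\,8^{-k}/C_1\big)^{1/2},\\
\E\|\bW^J\|_F^2&\leq2\kappa^2N^2\,16^{-J},\\
\E\sum_kb_k^{-2}\sum_{l\in\mathcal{B}_k}\|\bS_l(\bW^k)\|_F^2&=\sum_kb_k^{-1}\E\|\bW^k\|_F^2\leq3\kappa^2P ,
\end{align*}
where $C$ is the constant in~\eqref{eq:batch}. The first two right-hand sides tend to zero as $C_1$ grows, uniformly in $N$. Fix $C_1$ so large that, by Markov's inequality, each of
\begin{equation}\label{eq:events}
\max_i\|\bY_i^\perp\|\leq\frac14,\qquad\|\bW^J\|_F\leq\frac1{6K},\qquad
\sum_kb_k^{-2}\sum_{l\in\mathcal{B}_k}\|\bS_l(\bW^k)\|_F^2\leq24\kappa^2P
\end{equation}
has probability at least $7/8$, and so that Lemma~\ref{lem:cond} applies. With probability at least $1/2$, both \eqref{eq:events} and the conclusion of Lemma~\ref{lem:cond} hold.

\emph{Step 4: Bounding the error.} On this event, let $\bH^\perp$ be PSD, and put $\tau:=\sum_i\tr\bH_i^\perp\geq\sum_i\|\bH_i^\perp\|_F$. Since $\|\bS_l(\bH^\perp)\|_F\leq K\tau$, Lemma~\ref{lem:cond} and~\eqref{eq:nu} give
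\begin{equation}\label{eq:PiH}
\|\Pi\bH\|_F\leq\sqrt2\,(\nu/\sigma+K\tau).
\end{equation}
The first window yields
\[
\tau+\langle\bW^0,\bH\rangle\leq\sum_i\ell_i\tr\bH_i\leq\sqrt{P}\,\nu/\rho_{\min}.
\]
By~\eqref{eq:tele}, $\langle\bW^0,\bH\rangle=\langle\bW^J,\Pi\bH\rangle+\langle\bY,\bH\rangle-\langle\bY^\perp,\bH^\perp\rangle$. The first term is at most $C\nu+\tau/4$ in modulus, by~\eqref{eq:events} and~\eqref{eq:PiH}. The second equals $\sum_kb_k^{-1}\sum_{l\in\mathcal{B}_k}\langle\bS_l(\bW^k),\bS_l(\bH)\rangle$, so its modulus is at most $C\sqrt{P}\nu$ by Cauchy--Schwarz, \eqref{eq:nu}, and~\eqref{eq:events}. The third has modulus at most $\tau/4$, because $\bH^\perp$ is PSD. Thus $\tau\leq C\sqrt{P}\nu+\tau/2$. Together with~\eqref{eq:PiH} and $\|\bH\|_F\leq\|\Pi\bH\|_F+\tau$, this proves~\eqref{eq:goal}. \epf

\begin{remark}
Since~\eqref{eq:stable} covers all PSD tuples, (P) need only be solved approximately. With $T$ independent Gaussian samples per window, $\E\|\widehat{\bR}_m-\bR_m\|_F^2\leq2(\tr\bR_m)^2/T$, so the error of $\widehat{\bX}$ decays as $T^{-1/2}$. The factor $\chi\sqrt{P}$ is not claimed to be optimal.
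\end{remark}

\subsection{Necessity of the logarithm}

The gap of $\log N$ between Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} cannot be removed by a better analysis of (P). Define a \emph{chain network} to consist of $P$ disjoint directed paths of $\gamma$ nodes each, with unit weights, $\bB=\bI$, and the last node of each path measured. Then $N=\gamma P$, every node on path $p$ has $\al_i=\be_p$, and the arboricity is $\gamma$.

\begin{theorem}\label{thm:log}
Under (as3), consider a chain network with $P\geq C$ and $\gamma\geq\log N$. If $M\leq\frac{1}{32}\gamma\log(N/\gamma)$, then with probability at least $3/4$, (P) is not exact.
\end{theorem}

\pf Let $\mathcal{I}$ be the first path. It will be shown that the average of $\{\br_i\}_{i\in\mathcal{I}}$ lies in the convex hull of the other columns of $\bR^x$, using the known link between random convex hulls and halfspace depth; see, e.g.,~\cite{hayakawa}.

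Let $\bxi_i:=(\br_i-\E\br_i)/\sigma$, whose entries are bounded by a constant $K_0$, and let $\bz:=\gamma^{-1}\sum_{i\in\mathcal{I}}\bxi_i$. Since $\E\|\bz\|^2=M/\gamma$, Markov's inequality gives $\|\bz\|^2\leq\frac12\log P$ with probability at least $15/16$. By Hoeffding's inequality, $\max_m|z_m|\leq1/(2K_0)$ except with probability $2M\exp(-\gamma/(8K_0^4))$. This is below $1/16$ for large $P$, since $M\leq\gamma^2$ and $\gamma\geq\log P$. Condition on a $\bz$ with both properties.

\begin{lemma}\label{lem:depth}
Let $\bxi$ have independent entries with mean zero, unit variance, and modulus at most $K_0$. If $\max_m|z_m|\leq1/(2K_0)$, then every closed halfspace containing $\bz$ contains $\bxi$ with probability at least $c\exp(-\|\bz\|^2)$, where $c>0$ depends only on $K_0$.
\end{lemma}

\pf See Appendix~\ref{app:depth}.

Every such halfspace thus has probability at least $\delta:=c/\sqrt{P}$. Halfspaces of $\mathbb{R}^M$ have VC dimension $M+1$. By the $\epsilon$-net theorem~\cite{blumer}, $C(M+1)\delta^{-1}\log(2/\delta)$ independent samples meet all halfspaces of probability at least $\delta$, with probability at least $7/8$. This number is $O(\gamma\sqrt{P}\log^2P)$, which for large $P$ is less than the number $\gamma(P-1)$ of nodes outside $\mathcal{I}$. On that event no hyperplane strictly separates $\bz$ from $\{\bxi_i\}_{i\notin\mathcal{I}}$, so $\bz$ is in their convex hull.

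With overall probability at least $3/4$, it follows that $\sum_{i\in\mathcal{I}}\br_i=\sum_{i\notin\mathcal{I}}\lambda_i\br_i$ for some $\lambda_i\geq0$. Setting $\bX_i=\mathbf{0}$ on $\mathcal{I}$ and $\bX_i=\bX_i^\star+\lambda_i\be_1\be_1^\top$ elsewhere gives a second feasible point of zero cost. \epf

\subsection{Recovery with tuned variances}

If the inputs can be tuned, the logarithms disappear. The first part of the next proof adapts the block Hankel argument of realization theory and of PARAFAC with a Vandermonde factor~\cite{ho,sorensen13}. The second is the classical bound on neighborly polytopes; cf.~\cite{donoho}.

\begin{theorem}\label{thm:tuned}
(a) Fix any $\cA$ with nonzero columns and arboricity $\gamma$. If $M\geq2\gamma+1$, then (P) is exact for almost every geometric $\bR^x$.

\noindent(b) Let $N=\gamma P$ with $P\geq3$. If $M\leq2\gamma$, then for every $\bR^x$ the nodes can be arranged into a chain network for which (P) is not exact.
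\end{theorem}

\pf (a) Let $\bv_k(\theta):=[1,\theta,\ldots,\theta^{k-1}]^\top$. Split the columns into $\gamma$ independent sets. If $\theta_i$ is the number of the set containing $i$, the vectors $\bv_\gamma(\theta_i)\otimes\al_i$ are linearly independent. Independence is the nonvanishing of a polynomial, so it holds for almost all $(\theta_i)_i$, which may also be taken distinct.

Let $\bX$ be feasible with zero cost. The blocks of $\sum_i\bv_{\gamma+1}(\theta_i)\bv_{\gamma+1}(\theta_i)^\top\otimes\bX_i$ are $\bR_1,\ldots,\bR_{2\gamma+1}$, so this matrix is unchanged when $\bX$ is replaced by $\bX^\star$. The range of a sum of PSD matrices contains the range of each term. Hence, for $\bw$ in the range of $\bX_j$, there are scalars $c_i$ with
\[
\bv_{\gamma+1}(\theta_j)\otimes\bw=\sum_ic_i\,\bv_{\gamma+1}(\theta_i)\otimes\al_i .
\]
Subtracting $\theta_j$ times the first $\gamma$ blocks from the last $\gamma$ blocks gives $\sum_ic_i(\theta_i-\theta_j)\bv_\gamma(\theta_i)\otimes\al_i=\mathbf{0}$. Thus $c_i=0$ for $i\neq j$, and $\bw=c_j\al_j$. Consequently $\bX_j=\lambda_j\al_j\al_j^\top$ for all $j$. The first $\gamma$ windows now give $\sum_j(\lambda_j-1)(\bv_\gamma(\theta_j)\otimes\al_j)\al_j^\top=\mathbf{0}$, so every $\lambda_j$ equals one.

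(b) Any $2\gamma+1$ columns of $\bR^x$ satisfy a nontrivial relation $\sum_ic_i\br_i=\mathbf{0}$. After a change of sign if needed, at most $\gamma$ of the $c_i$ are negative. Place the corresponding nodes on the first path. For small $\delta>0$, the matrices $\bX_i^\star+\delta c_i\be_1\be_1^\top$ are PSD and have zero cost. \epf

Part (a) asserts exactness only. Geometric designs can be badly conditioned, and no analogue of~\eqref{eq:stable} is claimed for them.

\section{Examples}

\noindent\textbf{General position.} Let $P=M=n$, and suppose every $n$ columns of $\cA$ are independent, so that $\gamma=\lceil N/n\rceil$. For large $n$, Theorem~\ref{thm:main} recovers $N\leq cn^2/\log n$ columns with probability $0.99$. Proposition~\ref{prop:lower} rules out $N>n^2$ for almost all variances. In comparison, Kruskal's condition stops at $N=3n/2-1$, and the unconstrained lifted estimator at $N=n$.

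\noindent\textbf{Layered networks.} Take $L$ known layers of $P$ nodes, with edges only from each layer to the next and invertible weight matrices. Measure the last layer only. The columns of each layer form a basis, so $\gamma=L$. By Theorem~\ref{thm:tuned} and Remark~\ref{rem:edges}, almost every geometric design of $2L+1$ windows reveals every edge, including those between unmeasured nodes.

\noindent\textbf{Sensor placement.} Take an $n\times n$ grid with generic weights in both directions, and $P=n$ sensors. If they occupy one side, straight paths give $\gamma=n$, and $O(n\log n)$ random windows suffice. If they fill a $\sqrt{n}\times\sqrt{n}$ block, all other nodes are routed through at most $4\sqrt{n}$ boundary nodes. Then $\gamma\geq(n^2-n)/(4\sqrt{n})$. For almost all variances, any method that does not use the grid structure needs that many windows.

\section{Conclusions}

Adding PSD constraints to the lifted estimator of~\cite{shen} lowers its requirement from $N$ windows to $O((\gamma+\log N)\log N)$ with random variances, and to $2\gamma+1$ with tuned ones. For almost all variances, $\gamma$ windows are necessary for any method. The tuned count is the exact worst case for this estimator, and the random count has the right worst-case order for $\log N\leq\gamma\leq N^{0.99}$.

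Three questions remain open: a) whether $O(\gamma\log N)$ random windows also suffice when $\gamma<\log N$; b) whether another efficient method avoids the logarithm with random variances; and c) what can be recovered efficiently when some variances are unknown.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

By Edmonds' theorem, some set $\mathcal{S}$ has $|\mathcal{S}|>M\rank(\mathcal{S})$. Take a minimal one, let $\mathcal{V}$ be the span of its columns, and fix $j\in\mathcal{S}$. By minimality, $\mathcal{S}':=\mathcal{S}\setminus\{j\}$ splits into $M$ independent sets. Since $|\mathcal{S}'|\geq M\dim\mathcal{V}$, each is a basis of $\mathcal{V}$. Consider
\[
F:(\bz_i)_{i\in\mathcal{S}'}\mapsto\Big(\sum_{i\in\mathcal{S}'}\rho_{mi}\bz_i\bz_i^\top\Big)_{m=1}^M,\qquad\bz_i\in\mathcal{V},
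\]
as a map into $M$-tuples of symmetric matrices on $\mathcal{V}$. If $\br_i=\be_m$ on the $m$-th basis, the derivative of $F$ at $(\al_i)$ is onto, because $\bZ\mapsto\bZ\bZ^\top$ is a submersion at invertible $\bZ$. The same holds with any $M$ independent vectors in place of the $\be_m$, including geometric ones. Surjectivity is the nonvanishing of a polynomial, so it holds for almost every $\bR^x$ and almost every geometric $\bR^x$.

By the implicit function theorem, replacing $\al_j$ with $(1+\delta)\al_j$ for small $\delta>0$ can then be offset by a small change of the columns in $\mathcal{S}'$. The resulting matrix belongs to a network. Indeed, $\bB^{-1}(\bI-\bA)$ ranges over the open set of invertible matrices with nonzero diagonal entries. Inversion and selection of rows are open maps, so all matrices near $\cA$ are mixing matrices. \epf

\subsection{Proof of Lemma~\ref{lem:forster}}\label{app:forster}

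For $\bZ\succ\mathbf{0}$, let
\[
f(\bZ):=\sum_i\log(\al_i^\top\bZ\al_i)-2\gamma\log\det\bZ+\tr\bZ .
\]
Complete each of the $\gamma$ independent sets to an invertible matrix $\bV$ by adding coordinate vectors. By Hadamard's inequality, the product of the diagonal entries of $\bV^\top\bZ\bV$ is at least $\det(\bV)^2\det\bZ$. Each added vector contributes a factor of at most $1+\tr\bZ$. Summing logarithms over the $\gamma$ sets gives
\[
f(\bZ)\geq-\gamma\log\det\bZ+\tr\bZ-\gamma P\log(1+\tr\bZ)-\text{const}.
\]
The right-hand side diverges if any eigenvalue of $\bZ$ tends to $0$ or $\infty$, so $f$ has a minimizer $\bZ$. Its gradient vanishes there, that is, $\sum_i\al_i\al_i^\top/(\al_i^\top\bZ\al_i)=2\gamma\bZ^{-1}-\bI$. Multiplying on both sides by $\bG:=\bZ^{1/2}$ yields $\sum_i\bu_i\bu_i^\top=2\gamma\bI-\bZ$. \epf

\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

View $\bS_l$ as a linear map on $\mathcal{T}$, with adjoint $\bS_l^*(\bZ)=\Pi(g_{li}\bZ)_i$. Then $\E\,\bS_l^*\bS_l$ is the identity on $\mathcal{T}$. For symmetric $\bZ$, \eqref{eq:spread} gives
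\[
\|\bS_l^*(\bZ)\|_F^2=\sum_ig_{li}^2\big(2\|\bZ\bu_i\|^2-(\bu_i^\top\bZ\bu_i)^2\big)\leq4K^2\gamma\|\bZ\|_F^2 .
\]
Consider independent PSD matrices of size $d$ and norm at most $R$, whose means sum to $n\bI$. The matrix Chernoff bound~\cite{tropp} states that their sum has an eigenvalue below $n/2$ with probability at most $d\exp(-n/(8R))$. Taking $d=NP\leq N^2$ and $R=4K^2\gamma$ proves the lemma. \epf

\subsection{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

The proof uses the following consequence of the matrix Laplace transform method. Let $\bZ_k$ be independent PSD $P\times P$ matrices with $\E\bZ_k^q\preceq q!\,\beta^{q-1}\bV_k$ for all integers $q\geq1$. Then
\begin{equation}\label{eq:laplace}
\E\Big\|\sum_k\bZ_k\Big\|\leq2\Big\|\sum_k\bV_k\Big\|+2\beta\log P .
\end{equation}
To see this, take $\lambda=1/(2\beta)$. The power series gives $\E e^{\lambda\bZ_k}\preceq\bI+2\lambda\bV_k$, whence $\log\E e^{\lambda\bZ_k}\preceq2\lambda\bV_k$. By~\cite[Lemma~3.4]{tropp}, $\E\tr\exp(\lambda\sum_k\bZ_k)\leq\tr\exp(\sum_k\log\E e^{\lambda\bZ_k})$, and the latter is at most $P\exp(2\lambda\|\sum_k\bV_k\|)$. Jensen's inequality yields~\eqref{eq:laplace}.

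\emph{Diagonal terms.} Assume $\|\bW\|_\circ=1$, and let $l$ range over $\mathcal{B}$. Write $\bY_i=(1+d_i)\bW_i+\mathbf{O}_i$, where
\[
d_i:=\frac1b\sum_lg_{li}^2-1,\qquad\mathbf{O}_i:=\frac1b\sum_l\sum_{j\neq i}g_{li}g_{lj}\bW_j .
\]
Then $\bY^\perp=\mathbf{O}^\perp$ and $\bW-\Pi\bY=-(d_i\bW_i)_i-\Pi\mathbf{O}$. Hoeffding's inequality and a union bound give $\E\|(d_i\bW_i)_i\|_\circ^2\leq\E\max_id_i^2\leq C\Lambda/b$. It remains to bound $\E\Phi(\mathbf{O})$ for the two squared seminorms $\Phi(\mathbf{O})=\max_i\|\mathbf{O}_i\|^2$ and $\Phi(\mathbf{O})=\|\Pi\mathbf{O}\|_\circ^2$.

\emph{Reduction to independent Gaussians.} Let $\xi_a$ be independent zero-mean variables with independent copies $\xi'_a$, let $\bx_{aa'}$ be vectors, and let $\Phi$ be convex. The decoupling inequality~\cite[Thm.~8.11]{foucart} states that
\[
\E\Phi\Big(\sum_{a\neq a'}\xi_a\xi_{a'}\bx_{aa'}\Big)\leq\E\Phi\Big(4\sum_{a,a'}\xi'_a\xi_{a'}\bx_{aa'}\Big).
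\]
Hence $\E\Phi(\mathbf{O})\leq16\,\E\Phi(\widetilde{\bY})$, where
\[
\widetilde{\bY}_i:=\frac1b\sum_lg'_{li}\bS_l,\qquad\bS_l:=\sum_jg_{lj}\bW_j .
\]
A zero-mean variable bounded by $K$ is dominated in convex order by $K$ times a random sign, and thus by $K\sqrt{\pi/2}$ times a standard Gaussian. Since $\Phi(\widetilde{\bY})$ is convex in each single variable, the variables can be replaced one at a time. At the price of a factor $(K^2\pi/2)^2$, all $g_{lj}$ and $g'_{li}$ may therefore be taken standard Gaussian.

\emph{The matrices $\bS_l$.} By Wick's formula, $\E\bS_l^{2q}$ is a sum over the $(2q-1)!!\leq2^qq!$ pairings of $2q$ positions. Each pairing contributes $\sum\bW_{j_1}\cdots\bW_{j_{2q}}$, summed over indices that agree on paired positions. This contribution has norm at most one, as in~\cite{buchholz}. Indeed, assign one auxiliary tensor factor $\mathbb{R}^N$ to each pair, and read the product from right to left. The first member of a pair applies $\bw\mapsto\sum_j\bW_j\bw\otimes\be_j$, which creates that factor. The second applies the transpose, which removes it. Both maps have norm $\|\bW\|_\circ=1$.

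Thus $\E\bS_l^{2q}\preceq2^qq!\,\bI$. Applying~\eqref{eq:laplace} to the $\bS_l^2$, with $\beta=2$ and $\bV_l=2\bI$, and using $b\geq\log P$, gives
\begin{equation}\label{eq:s}
\E s\leq8/b,\qquad\text{where}\quad s:=b^{-2}\Big\|\sum_l\bS_l^2\Big\| .
\end{equation}
Now condition on the $\bS_l$, and write $\E'$ for the expectation over $g'$.

\emph{First bound.} Each $\widetilde{\bY}_i$ is a matrix Gaussian series with variance parameter $s$, so $\|\widetilde{\bY}_i\|$ exceeds $x$ with probability at most $2Pe^{-x^2/(2s)}$~\cite{tropp}. A union bound and integration give $\E'\max_i\|\widetilde{\bY}_i\|^2\leq C\Lambda s$. With~\eqref{eq:s}, this proves the first bound in~\eqref{eq:batch}.

\emph{Second bound.} The vectors $\bw_i:=\widetilde{\bY}_i\bu_i$ are conditionally independent and Gaussian, with covariances $\bSig_i=b^{-2}\sum_l\bS_l\bu_i\bu_i^\top\bS_l$. By the definition of $s$ and~\eqref{eq:spread},
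\[
\tr\bSig_i\leq s,\qquad\sum_i\bSig_i\preceq2\gamma s\,\bI .
\]
Since $(\Pi\widetilde{\bY})_i=\bu_i\bw_i^\top+(\bI-\bu_i\bu_i^\top)\bw_i\bu_i^\top$, and the two terms have orthogonal ranges,
\begin{equation}\label{eq:split}
\sum_i(\Pi\widetilde{\bY})_i^2\preceq\sum_i\bw_i\bw_i^\top+\sum_i\|\bw_i\|^2\bu_i\bu_i^\top .
\end{equation}
Minkowski's inequality gives $\E'\|\bw_i\|^{2q}\leq(2q-1)!!\,s^q$. H\"older's inequality then gives $\E'[\|\bw_i\|^{2q-2}(\bx^\top\bw_i)^2]\leq(2q-1)!!\,s^{q-1}\bx^\top\bSig_i\bx$ for every $\bx$. Hence~\eqref{eq:laplace} applies to both sums in~\eqref{eq:split} with $\beta=2s$, taking $\bV_i=2\bSig_i$ in the first and $\bV_i=2s\,\bu_i\bu_i^\top$ in the second. In both cases $\|\sum_i\bV_i\|\leq4\gamma s$. It follows that $\E'\|\Pi\widetilde{\bY}\|_\circ^2\leq(16\gamma+8\Lambda)s$, and~\eqref{eq:s} completes the proof. \epf

\subsection{Proof of Lemma~\ref{lem:depth}}\label{app:depth}

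Reweight the law of $\bxi$ by the density $\varphi:=\prod_m(1+z_m\xi_m)$, whose factors lie in $[1/2,3/2]$. Under the new law, with expectation $\E_\varphi$, the entries remain independent, have means $z_m$, and have variances at least $1/2$. Also $|\xi_m-z_m|\leq2K_0$.

For a unit vector $\bw$, the variable $\zeta:=\bw^\top(\bxi-\bz)$ therefore has $\E_\varphi\zeta=0$ and $v:=\E_\varphi\zeta^2\geq1/2$, while
\[
\E_\varphi\zeta^4\leq3v^2+4K_0^2v\leq(3+8K_0^2)v^2 .
\]
H\"older's inequality gives $\E_\varphi|\zeta|\geq v^{3/2}/(\E_\varphi\zeta^4)^{1/2}$. On the other hand, $\E_\varphi|\zeta|=2\E_\varphi\max(\zeta,0)\leq2(v\Pr_\varphi\{\zeta>0\})^{1/2}$. Hence $\Pr_\varphi\{\zeta>0\}\geq1/(12+32K_0^2)$. Finally, by Cauchy--Schwarz,
\[
{\Pr}_\varphi\{\zeta>0\}^2\leq\Pr\{\zeta>0\}\,\E\varphi^2=\Pr\{\zeta>0\}\prod_m(1+z_m^2)\leq\Pr\{\zeta>0\}\,e^{\|\bz\|^2}.
\]
Every closed halfspace containing $\bz$ contains the set $\{\zeta>0\}$ for some $\bw$, which proves the lemma. \epf

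\end{document}
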